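# Strong Convergence with Constant Parameters and Adaptive Rates for the Generalized Multiple-Set Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone Lipschitz variational inequality over the solution set of the generalized multiple-set split feasibility problem in real Hilbert spaces. Adding Dykstra-type corrections to a viscosity step gives a known primal–dual iteration. We prove that, with constant or slowly decreasing parameters, its iterates converge strongly whenever the constraints have a least-squares solution, and tend to infinity in norm otherwise. No constraint qualification is required, and the operator need not be a gradient. For consistent problems we give an adaptive parameter rule with two accelerated error estimates, one in terms of approximate multipliers and one in terms of an unknown growth function. The second gives linear convergence for polyhedral sets. Both are optimal among span methods, up to factors depending only on a contraction constant.

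*2020 Mathematics Subject Classification.* 47J25, 47H05, 65K15, 90C25.

*Keywords.* Multiple-set split feasibility problem, variational inequality, strong convergence, rate of convergence.

## 1. Introduction

Many inverse problems ask for a point satisfying several convex constraints, some of which are imposed on linear images of the unknown. The basic model is the split feasibility problem of Censor and Elfving [10]: find $x\in C$ with $\mathcal Ax\in Q$. Byrne [8] solved it by iterating the CQ operator $P_C(I-\lambda\mathcal A^*(I-P_Q)\mathcal A)$. Several sets were allowed in [11], and several operators in [20, 26]. The following formulation contains all these problems, since operators and sets may be repeated and an operator may be the identity.

**Definition 1.1.** Let $\mathcal H,\mathcal K_1,\dots,\mathcal K_N$ be real Hilbert spaces, let $\mathcal A_j:\mathcal H\to\mathcal K_j$ be bounded linear operators, and let $Q_j\subset\mathcal K_j$ be nonempty, closed and convex. The *generalized multiple-set split feasibility problem* (GMSSFP) asks for a point of

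$$\Omega=\{x\in\mathcal H:\ \mathcal A_jx\in Q_j,\ j=1,\dots,N\}.\tag{1}$$

Let $h$ be a contraction with constant $b\in(0,1)$. Let $\mathcal B$ be bounded and self-adjoint with $\langle\mathcal Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $0<\gamma<\bar\gamma/b$. Building on [23], Latif, Vahidi and Eslamian [20, Theorem 3.1] studied

$$x_{n+1}=\theta_n\gamma h(x_n)+(I-\theta_n\mathcal B)W_nx_n,\tag{2}$$

where $W_n$ is a convex combination of the identity and CQ operators. They assume $\Omega\ne\emptyset$, $\theta_n\to0$, $\sum\theta_n=\infty$, and bounds on the weights and steps in $W_n$. They prove strong convergence to the solution $x^\star\in\Omega$ of

$$\langle(\mathcal B-\gamma h)x^\star,x-x^\star\rangle\ge0,\qquad x\in\Omega.\tag{3}$$

The hybrid steepest descent method [28] and its generalizations [9] also use vanishing parameters.

These parameters limit the speed of (2). Since $\|W_nx_n-x^\star\|\le\|x_n-x^\star\|$, subtracting $x^\star$ in (2) gives, for $\theta_n\le\|\mathcal B\|^{-1}$,

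$$\theta_n\|(\mathcal B-\gamma h)x^\star\|\le\|x_{n+1}-x^\star\|+\|x_n-x^\star\|.\tag{4}$$

Thus, unless $\mathcal Bx^\star=\gamma h(x^\star)$, a constant $\theta_n$ is impossible, and $\sum\theta_n=\infty$ forces $\sum\|x_n-x^\star\|=\infty$. Linear convergence is excluded even for half-spaces. To do better, one must change the iteration.

When the task is to project a given point, Dykstra's algorithm needs neither vanishing parameters nor a constraint qualification [7]. It converges linearly for half-spaces [15], and its behaviour for two disjoint sets is known [3]. For other objectives there are primal–dual methods [12, 13, 16, 21]. Their accelerated versions, including those for strongly monotone inclusions [6] and the recent method of [14], assume that a Lagrange multiplier exists. This can fail for two tangent discs. Malitsky [22] and Jin and Wang [19] dispense with multipliers for convex minimization under linear equations. For monotone operators that are not gradients, the recent work [5] uses vanishing regularization and a summability condition, and obtains weak convergence of averages.

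In this paper we apply the iteration of [13, 16, 21] to the GMSSFP, with an arbitrary strongly monotone Lipschitz operator, and prove three results.

- Theorem 3.1 removes the assumptions $\theta_n\to0$ and $\Omega\neq\emptyset$. For constant or slowly decreasing parameters, the iterates converge strongly if least-squares solutions exist, and tend to infinity otherwise.
- Theorem 3.2 gives, for consistent problems, one parameter rule that adapts to the quality of approximate multipliers and to a general growth function, with no logarithmic loss. It uses only bounds for the operator norms and for a contraction constant.
- Theorem 3.3 shows that both estimates of Theorem 3.2 are optimal among span methods, up to constant factors.

To our knowledge these results are new, although several ingredients are not. The energy inequality (19) is of the type introduced in [12], and our modulus $\kappa$ is a form of approximate source condition [18]. Testing progress and then doubling a parameter is an idea from restart schemes [25]; see [1, 2, 27] for restarts under growth conditions. Lower bounds by banded operators go back to Nemirovsky [24]. The main new step is estimate (21), which controls the last iterate when there is no objective function and possibly no multiplier.

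## 2. Preliminaries

Standard facts of convex analysis can be found in [4]. We write $P_D$ for the metric projection onto a closed convex set $D$, and $N_D(d)$ for its normal cone at $d$. Recall that $z-P_Dz\in N_D(P_Dz)$ and that $N_D$ is monotone.

Choose $\lambda_j>0$ with $\sum_j\lambda_j\|\mathcal A_j\|^2<1$ and put

$$\mathcal G=\prod_j\mathcal K_j,\qquad Lx=(\sqrt{\lambda_j}\,\mathcal A_jx)_j,\qquad D=\prod_j\sqrt{\lambda_j}\,Q_j .$$

Then $\|L\|<1$ and $\Omega=L^{-1}(D)$. From now on, $L:\mathcal H\to\mathcal G$ is any linear operator with $\|L\|<1$, and $D$ is any nonempty closed convex set. The *least-squares solution set* $\Omega^\dagger$ is the set of minimizers of $\operatorname{dist}(Lx,D)$. It equals $\Omega$ when $\Omega\neq\emptyset$.

Throughout, $F:\mathcal H\to\mathcal H$ is such that $I-F$ is Lipschitz with constant $1-\mu$, where $0<\mu\le1$. This is only a normalization: if $G$ is $\sigma$-strongly monotone and $\beta$-Lipschitz, take $F=\sigma\beta^{-2}G$ and $\mu=\sigma^2/(2\beta^2)$. The operator $F$ is $\mu$-strongly monotone and $2$-Lipschitz, and

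$$\|a(x-y)-(Fx-Fy)\|\le(a-\mu)\|x-y\|,\qquad a\ge1.\tag{5}$$

The letter $C$ denotes positive constants depending only on $\mu$.

**Lemma 2.1.** *Let $\delta$ be the element of least norm in the closure of $L(\mathcal H)-D$. Then $L^*\delta=0$, $\inf_x\operatorname{dist}(Lx,D)=\|\delta\|$, and $\Omega^\dagger=\{x:Lx-\delta\in D\}$. For $x\in\Omega^\dagger$ we have $P_DLx=Lx-\delta$.*

*Proof.* We have $\langle\delta,Lx-d-\delta\rangle\ge0$ for all $x\in\mathcal H$ and $d\in D$, which forces $L^*\delta=0$. The rest follows from the definition of $\delta$ and its uniqueness. ∎

If $\Omega^\dagger\neq\emptyset$, the contraction $P_{\Omega^\dagger}(I-F)$ has a unique fixed point $x^\star$. It is the unique point of $\Omega^\dagger$ satisfying

$$\langle Fx^\star,x-x^\star\rangle\ge0,\qquad x\in\Omega^\dagger.\tag{6}$$

**Definition 2.2.** Suppose $\Omega^\dagger\ne\emptyset$, fix a starting point $x_0$, and put $d^\star=Lx^\star-\delta$. For $u\in\mathcal G$ and $t\ge1$, let

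$$s(u)=\sup_{d\in D}\langle u,d-d^\star\rangle,\qquad g(u)=\|Fx^\star+L^*u\|^2+s(u),$$

$$\kappa(t)=\inf_{p\in\mathcal G}\Big\{g(p)+\frac{\|x_0-x^\star\|^2+\|p\|^2}{t}\Big\}.$$

The closed convex set $\Lambda=\{u:g(u)=0\}$, which may be empty, is the set of *multipliers*.

The function $s$ is nonnegative and sublinear, and $s(\delta)=0$. The function $\kappa$ is nonincreasing, and $t\kappa(t)$ is nondecreasing. Taking $p=0$ gives $\kappa(1)\le\|x_0-x^\star\|^2+\|Fx^\star\|^2$.

**Lemma 2.3.** *If $\Omega^\dagger\neq\emptyset$, then $(-Fx^\star,0)$ lies in the closure of the convex cone $\mathcal C=\{(L^*p,\alpha):s(p)\le\alpha\}$. Consequently $\inf g=0$, and $\kappa(t)\to0$ as $t\to\infty$.*

*Proof.* Otherwise, separation gives $z\in\mathcal H$ and $\beta\in\mathbb R$ such that $\langle Fx^\star,z\rangle<0$, and $\langle Lz,p\rangle\le\beta\alpha$ whenever $s(p)\le\alpha$. Since $(0,1)\in\mathcal C$, we have $\beta\ge0$. Thus $\langle Lz,p\rangle\le(\beta+1)s(p)$ for all $p$.

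As $s$ is the support function of $D-d^\star$, we get $Lz/(\beta+1)\in D-d^\star$. By Lemma 2.1, $x^\star+z/(\beta+1)\in\Omega^\dagger$. This contradicts (6). ∎

**Definition 2.4.** A *growth function* is a nondecreasing function $\varphi:(0,\infty)\to(0,\infty)$ such that $\rho(\varepsilon)=\varphi(\varepsilon)/\sqrt\varepsilon$ is nonincreasing and at least $1$. A problem with $\Omega\ne\emptyset$ *has growth* $\varphi$ if $\Lambda\neq\emptyset$ and

$$\operatorname{dist}(u,\Lambda)\le\varphi(g(u))\quad\text{whenever }0<g(u)<\infty\text{ and }\operatorname{dist}(u,\Lambda)\le R,\tag{7}$$

where $R=(\|x_0-x^\star\|+\operatorname{dist}(0,\Lambda))/\sqrt{1-\|L\|^2}$.

**Lemma 2.5.** *If $\Omega\neq\emptyset$ and $D$ is an intersection of finitely many closed half-spaces, then the problem has a growth function with $\rho$ constant.*

*Proof.* Write $D-d^\star=\{v:\langle c_i,v\rangle\le\beta_i\text{ for all }i\}$. By Farkas' lemma, the epigraph of $s$ is the cone generated by the vectors $(c_i,\beta_i)$ and $(0,1)$. Hence $\mathcal C$ is finitely generated and therefore closed. Lemma 2.3 gives $\Lambda\ne\emptyset$.

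The set $\Lambda\times\{0\}$ is the solution set of a finite linear system in the finite-dimensional space $\operatorname{span}\{c_i\}\times\mathbb R$, namely

$$(p,\alpha)\in\operatorname{epi}s,\qquad L^*p=-Fx^\star,\qquad\alpha\le0.$$

By Hoffman's theorem [17], the distance to the solution set of such a system is at most a constant times the violation. Applied at $(u,s(u))$, this gives $\operatorname{dist}(u,\Lambda)\le H(\sqrt{g(u)}+g(u))$ for some $H$. Considering $g(u)\le1$ and $g(u)>1$ separately, we obtain (7) with $\rho=\max\{1,2H,R\}$. ∎

## 3. The Results

Given $x_0\in\mathcal H$ and $u_0=0$, consider the iteration

$$\begin{cases}y_n=x_n-\theta_nFx_n,\\[2pt] u_{n+1}=\theta_n^{-1}(I-P_D)\big(\theta_nu_n+L(y_n-\theta_nL^*u_n)\big),\\[2pt] x_{n+1}=y_n-\theta_nL^*u_{n+1}.\end{cases}\tag{8}$$

Each step needs one new evaluation of each of $F$, $L$, $L^*$ and $P_D$. We assume

$$\theta_0=1,\qquad0\le\frac1{\theta_{n+1}}-\frac1{\theta_n}\le\frac\mu{30},\tag{9}$$

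and put $t_n=\sum_{k<n}1/\theta_k\ge n$. The choice $\theta_n\equiv1$ is allowed. Smaller constant parameters are obtained by rescaling $F$.

**Theorem 3.1.** *Let $L$, $D$ and $F$ be as in Section 2, and let $\{x_n\}$ be generated by (8) and (9).*

*(i) If $\Omega^\dagger=\emptyset$, then $\|x_n\|\to\infty$.*

*(ii) If $\Omega^\dagger\ne\emptyset$, then $\{x_n\}$ converges strongly to the solution $x^\star$ of (6). For $n\ge1$,*

$$\|x_n-x^\star\|^2\le C\kappa(t_n),\qquad\operatorname{dist}(Lx_n,D)^2-\|\delta\|^2\le C\frac{\kappa(t_n)}{t_n}.\tag{10}$$

*Proof.* Put $a_k=1/\theta_k$. From (9),

$$1\le a_k\le a_{k+1}\le2a_k,\quad a_k\le k+1,\quad a_{k+1}^2\le a_k^2+\frac{\mu a_k}{10},\quad a_k^2\le t_{k+1}.\tag{11}$$

The operator $M=I-LL^*$ is positive and invertible, and $M\delta=\delta$. With $|v|^2=\langle Mv,v\rangle$, we have $\|Mv\|\le|v|\le\|v\|$. Define

$$\xi_k=x_{k+1}-x_k,\qquad\eta_k=\theta_k(u_{k+1}-u_k),$$

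$$V_k=\|\xi_k\|^2+|\eta_k|^2,\qquad X_k=\|\xi_k\|^2+\|\xi_{k-1}\|^2 .$$

**Step 1. The residual $V_k$ decreases.** Let $d_{k+1}=P_D(Ly_k+\theta_kMu_k)$. Substituting $y_k=x_{k+1}+\theta_kL^*u_{k+1}$ in (8) gives

$$d_{k+1}=Lx_{k+1}-M\eta_k,\qquad u_{k+1}\in N_D(d_{k+1}),\qquad L^*u_{k+1}=-a_k\xi_k-Fx_k.\tag{12}$$

In particular, $\operatorname{dist}(Lx_{k+1},D)^2\le V_k$. For $k\ge1$ put $z_k=a_{k-1}\xi_{k-1}-(Fx_k-Fx_{k-1})$. By (12) and (5),

$$L^*(u_{k+1}-u_k)=-a_k\xi_k+z_k,\qquad\|z_k\|\le(a_{k-1}-\mu)\|\xi_{k-1}\|.\tag{13}$$

Monotonicity of $N_D$ gives $\langle\eta_k,L\xi_k-M(\eta_k-\eta_{k-1})\rangle\ge0$. Hence

$$|\eta_k|^2-|\eta_{k-1}|^2\le2\langle L^*\eta_k,\xi_k\rangle\le-2\|\xi_k\|^2+(1-\mu/a_k)X_k,$$

that is,

$$V_k\le V_{k-1}-\frac{\mu X_k}{a_k},\qquad k\ge1.\tag{14}$$

**Step 2. Estimates relative to an arbitrary pair.** Fix $\bar x\in\mathcal H$ and $\bar d\in D$. In Steps 2 and 3, $s$ and $g$ are defined with $(\bar x,\bar d)$ in place of $(x^\star,d^\star)$. Put

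$$\omega=M^{-1}(L\bar x-\bar d),\qquad U_k=V_k-|\omega|^2,\qquad e_k=x_k-\bar x,\qquad s_k=s(u_k).$$

By (12), $d_{k+1}-\bar d=Le_{k+1}-M(\eta_k-\omega)$. Moreover, $s_{k+1}=\langle u_{k+1},d_{k+1}-\bar d\rangle$, while $s(p)\ge\langle p,d_{k+1}-\bar d\rangle$ for every $p$. Therefore

$$s_{k+1}+\langle M(\eta_k-\omega),u_{k+1}-p\rangle\le s(p)+\langle L^*(u_{k+1}-p),e_{k+1}\rangle.\tag{15}$$

First take $p=u_k$ with $k\ge1$. On the left of (15), the inner product is at least $\frac12a_k(|\eta_k|^2-|\omega|^2)$. On the right, (13) shows that the inner product equals

$$-a_k\langle\xi_k,e_{k+1}\rangle+\langle z_k,\xi_k\rangle+\langle z_k,e_k\rangle.$$

Here $\langle z_k,\xi_k\rangle\le\frac12a_kX_k$ and $\langle z_k,e_k\rangle\le a_{k-1}\langle\xi_{k-1},e_k\rangle+2\sqrt{X_k}\|e_k\|$. With $\pi_k=s_k+a_{k-1}\langle\xi_{k-1},e_k\rangle$, we obtain

$$a_kU_k\le2(\pi_k-\pi_{k+1})+2a_kX_k+4\sqrt{X_k}\|e_k\|.\tag{16}$$

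Next let $g(p)<\infty$ and $k\ge0$. By (12),

$$L^*(u_{k+1}-p)=-a_ke_{k+1}+[a_ke_k-(Fx_k-F\bar x)]-(F\bar x+L^*p).$$

Using (5) and Young's inequality, we find that $2a_k\langle L^*(u_{k+1}-p),e_{k+1}\rangle$ is at most

$$-\Big(a_k^2+\frac{\mu a_k}2\Big)\|e_{k+1}\|^2+(a_k^2-\mu a_k)\|e_k\|^2+\frac{2a_k}\mu\|F\bar x+L^*p\|^2 .$$

Multiplying (15) by $2a_k$ and using (11) gives

$$\begin{aligned}a_{k+1}^2\|e_{k+1}\|^2+a_k(\mu\|e_k\|^2+2s_{k+1})&+2a_k\langle M(\eta_k-\omega),u_{k+1}-p\rangle\\&\le a_k^2\|e_k\|^2+\frac{2a_k}\mu g(p).\end{aligned}\tag{17}$$

**Step 3. Proof of (i).** Put $Y_k=a_k^2\|e_k\|^2+|u_k|^2$. Take $p=0$ in (17), use $2a_k\langle M\eta_k,u_{k+1}\rangle\ge|u_{k+1}|^2-|u_k|^2$, and sum. This gives

$$Y_n+\mu\sum_{k<n}a_k\|e_k\|^2\le Y_0+t_n\Big(2|\omega|\max_{k\le n}\sqrt{Y_k}+\frac2\mu\|F\bar x\|^2\Big).$$

The right side is nondecreasing in $n$, so it also bounds $\max_{k\le n}Y_k$. Consequently $Y_n=O(t_n^2)$ and $\sum_{k<n}a_k\|e_k\|^2=O(t_n^2)$.

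By (14), $U_k$ decreases to a limit $U_\infty$, and $\beta_m=\sum_{k\ge m}X_k/a_k$ tends to $0$. Since $\sum1/a_k=\infty$, we also have $\liminf\|\xi_k\|=0$. Sum (16) over $m\le k<n$. Using $-\pi_n\le\|\xi_{n-1}\|\sqrt{Y_n}$, (11) and the Cauchy–Schwarz inequality, we get

$$(t_n-t_m)U_\infty\le2\pi_m+2\|\xi_{n-1}\|\sqrt{Y_n}+2t_n\beta_m+4\sqrt{\beta_m}\Big(\sum_{k<n}a_k\|e_k\|^2\Big)^{1/2}.$$

Divide by $t_n$ and let $n\to\infty$ along a subsequence on which $\xi_{n-1}\to0$. Then let $m\to\infty$. It follows that $U_\infty\le0$, that is, $\lim V_k\le|\omega|^2$.

The pair $(\bar x,\bar d)$ was arbitrary. Letting $L\bar x-\bar d\to\delta$ gives $\lim V_k\le\|\delta\|^2$. Hence $\operatorname{dist}(Lx_n,D)\to\|\delta\|$. By weak lower semicontinuity, the weak limit of any subsequence of $\{x_n\}$ belongs to $\Omega^\dagger$. If this set is empty, $\{x_n\}$ has no bounded subsequence, which proves (i).

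**Step 4. Energy and error estimates.** Now suppose $\Omega^\dagger\ne\emptyset$ and take $(\bar x,\bar d)=(x^\star,d^\star)$, so that $\omega=\delta$. From $\langle\delta,d_{k+1}-d^\star\rangle\le0$ and $L^*\delta=0$ we obtain $\langle\delta,\eta_k-\delta\rangle\ge0$. Thus

$$U_k\ge\|\xi_k\|^2+|\eta_k-\delta|^2.\tag{18}$$

Fix $p$ with $g(p)<\infty$, and set

$$p_k=p+t_k\delta,\qquad E_k=a_k^2\|e_k\|^2+|u_k-p_k|^2 .$$

Then $g(p_k)\le g(p)$, and $(u_{k+1}-p_{k+1})-(u_k-p_k)=a_k(\eta_k-\delta)$. Applying (17) at $p_{k+1}$ gives

$$E_{k+1}+a_k(\mu\|e_k\|^2+2s_{k+1})\le E_k+\frac{2a_k}\mu g(p).\tag{19}$$

Also, $Fx^\star+L^*u_{k+1}=-(Fx_{k+1}-Fx^\star)-z_{k+1}$, and $\|z_{k+1}\|\le a_k\sqrt{U_k}$. Apply (15) at $p_{k+1}$. By strong monotonicity, (18) and Young's inequality,

$$s_{k+1}+\frac\mu2\|e_{k+1}\|^2\le\frac{a_k^2U_k+g(p)}\mu+\sqrt{U_k}\,|u_{k+1}-p_{k+1}|.\tag{20}$$

**Step 5. Decay of the residual.** Fix $m\ge1$. For $k\ge m$ put

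$$\tau_k=t_k-t_m+\frac{10a_m^2}\mu,\qquad\Psi_k=\tau_k^2U_{k-1}+4\tau_k\pi_k .$$

By (11), $a_k\le a_k^2\le\mu\tau_k/10$, so $\tau_{k+1}\le1.1\,\tau_k$. Using $U_k\ge0$, (14) and (16), we obtain

$$\begin{aligned}\Psi_{k+1}-\Psi_k&\le2\tau_{k+1}\big[a_kU_k+2(\pi_{k+1}-\pi_k)\big]-\frac{\mu\tau_k^2}{a_k}X_k+4a_k\pi_k\\&\le\Big(4\tau_{k+1}a_k-\frac{\mu\tau_k^2}{a_k}\Big)X_k+(8\tau_{k+1}+4a_k^2)\sqrt{X_k}\|e_k\|+4a_ks_k\\&\le-\frac{\mu\tau_k^2}{2a_k}X_k+10\tau_k\sqrt{X_k}\|e_k\|+4a_ks_k\\&\le\frac{50}\mu a_k\|e_k\|^2+4a_ks_k.\end{aligned}$$

Let $n\ge m$ and $H=E_m+\frac2\mu(t_n-t_m)g(p)$. We have

$$\sum_{k=m}^{n-1}4a_ks_k\le\tau_ms_m+8\sum_{k=m}^{n-1}a_ks_{k+1}.$$

Summing the preceding estimate and using (19) therefore gives

$$\Psi_n+8E_n\le\Psi_m+\tau_ms_m+50\mu^{-2}H.$$

By (18), $\Psi_k$ differs from $\tau_k^2U_{k-1}+4\tau_ks_k$ by at most $\frac12\tau_k^2U_{k-1}+8E_k$. Hence

$$\tfrac12\tau_n^2U_{n-1}\le\tfrac32\tau_m^2U_{m-1}+5\tau_ms_m+58\mu^{-2}H,$$

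that is,

$$\tau_n^2U_{n-1}\le\frac{300}{\mu^2}a_m^4U_{m-1}+\frac{100}\mu a_m^2s_m+\frac{116}{\mu^2}H.\tag{21}$$

**Step 6. Proof of (ii).** Put $G_n=\|e_0\|^2+\|p\|^2+t_ng(p)$. By (19), $s_1\le CG_1$ and $E_n\le CG_n$. Inequality (15) with $k=0$ and test point $0$ gives

$$\tfrac12(|\eta_0|^2-\|\delta\|^2)\le\langle L^*u_1,e_1\rangle=-\langle\xi_0+Fx_0,e_1\rangle.$$

Since $\|\xi_0\|\le\|e_0\|+\|e_1\|$ and $\|Fx_0\|\le2\|e_0\|+\|p\|+\sqrt{g(p)}$, it follows that $U_0\le CG_1$.

Take $m=1$ in (21), so that $\tau_n\ge t_n$. We obtain

$$t_n^2U_{n-1}\le CG_n,\qquad E_n\le CG_n.\tag{22}$$

Now (20) and $a_{n-1}^2\le t_n$ give $\|e_n\|^2\le CG_n/t_n$. Taking the infimum over $p$ proves (10). Strong convergence follows from Lemma 2.3. ∎

We next choose the parameters from the residual $V_k$, which is computable during step $k$.

**Adaptive rule.** Let $K=\lceil70/\mu^2\rceil$ and $a_0=1$. Divide the steps $k\ge1$ into consecutive blocks. A block beginning at step $m$ has *level* $a=a_{m-1}$ and consists of $Ka$ steps. There are two kinds of block.

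- In a *test block*, $a_k=a$ throughout. The block *succeeds* if $V_{m+Ka-1}\le V_{m-1}/4$, and *fails* otherwise.
- In a *ramp*, $a_k=a_{k-1}+1/K$. Thus a ramp doubles the level.

Each failed test block is followed by a ramp. All other blocks, including the first, are test blocks. The levels are powers of two, and $\theta_k=1/a_k$ satisfies (9). Hence Theorem 3.1 applies to this rule whether or not the problem is consistent.

**Theorem 3.2.** *Suppose $\Omega\neq\emptyset$, and run (8) with the adaptive rule.*

*(a) For every $n\ge1$,*

$$\|x_n-x^\star\|^2\le C\kappa(n^2),\qquad\operatorname{dist}(Lx_n,D)^2\le C\frac{\kappa(n^2)}{n^2}.$$

*(b) Suppose also that the problem has growth $\varphi$. Let $\varepsilon_0>0$ satisfy $\varepsilon_0\ge\|x_0-x^\star\|^2+\|Fx^\star\|^2$, and put $\varepsilon_j=4^{-j}\varepsilon_0$ and $\rho_j=\rho(\varepsilon_j)$. Then, for every $J\ge0$,*

$$\|x_n-x^\star\|^2\le\varepsilon_J\qquad\text{whenever}\qquad n\ge C\sum_{j=0}^J\rho_j .$$

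*Proof.* We keep the preceding notation. Now $\delta=0$, $U_k=V_k$ and $p_k=p$.

We first count successful blocks. Suppose $n<n'$ and step $n'$ lies in a block of level at most $\ell$. Each level has at most one failed block and one ramp. Among the steps $n+1,\dots,n'$, these blocks occupy at most $4K\ell$ steps, and incomplete blocks at the two ends occupy at most $2K\ell$. The remaining steps form complete successful blocks, each of length at most $K\ell$. By (14),

$$V_{n'}\le4^{\,6-(n'-n)/(K\ell)}V_n.\tag{23}$$

**Proof of (a).** By (22), there is $C_1=C_1(\mu)$ such that $V_n\le\Phi(\sqrt{t_{n+1}})$, where $\Phi(\ell)=C_1\kappa(\ell^2)/\ell^2$. The function $\Phi$ is nonincreasing, and $\ell^4\Phi(\ell)$ is nondecreasing.

We claim that $V_n\le\Phi(2^j)$ for $n\ge n_j:=8K(2^j-1)$. This holds for $j=0$. Assume it for $j$, and let $n\ge n_{j+1}=n_j+8K2^j$. If step $n$ lies in a block of level at most $2^j$, then (23) gives

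$$V_n\le\Phi(2^j)/16\le\Phi(2^{j+1}).$$

Otherwise $t_{n+1}\ge a_n^2\ge4^{j+1}$, and again $V_n\le\Phi(2^{j+1})$. This proves the claim.

For $n\ge1$, choose the largest $j$ with $n_j\le n-1$. Then $2^j\le n\le16K2^j$, so

$$V_{n-1}\le C\kappa(n^2)/n^2.\tag{24}$$

This is the required feasibility estimate. Since $a_{n-1}\le n$ and $t_n\le n^2$, (20) and (22) yield

$$\|e_n\|^2\le C\Big(n^2V_{n-1}+g(p)+\frac{\|e_0\|^2+\|p\|^2}{n^2}\Big).$$

Taking the infimum over $p$ proves (a).

**Proof of (b).** Put $\Delta_k=\operatorname{dist}(u_k,\Lambda)$. Inequality (19) with $p=P_\Lambda0$ shows that $\Delta_k\le R$. Thus (7) applies along the iterates.

We show that a failed test block of level $a$, beginning at step $m$, satisfies

$$\Delta_m>a^2\sqrt{V_{m-1}}.\tag{25}$$

Suppose not, and put $V=V_{m-1}$ and $p=P_\Lambda u_m$. By (20), $s_m+\frac\mu2\|e_m\|^2\le2a^2V/\mu$. Hence $E_m\le5a^4V/\mu^2$. Apply (21) with $n=m+Ka$, for which $\tau_n\ge Ka^2$. We get

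$$K^2V_{n-1}\le1080\mu^{-4}V.$$

Since $K\ge70/\mu^2$, the block succeeds. This contradiction proves (25).

Put $c_0=20/\mu^2$. We have $\|Fx^\star+L^*u_{k+1}\|\le2\|e_{k+1}\|+a_k\sqrt{V_k}$. Therefore (20), with $p=P_\Lambda u_{k+1}$, gives

$$g(u_{k+1})+\|e_{k+1}\|^2\le c_0\big(a_k^2V_k+\sqrt{V_k}\,\Delta_{k+1}\big).$$

Fix $\varepsilon>0$ and $\ell\ge\rho(\varepsilon)$. By (7) and the monotonicity of $\varphi$ and $\rho$, we have $\Delta_{k+1}\le\ell\sqrt{g(u_{k+1})+\varepsilon}$. Young's inequality now gives

$$g(u_{k+1})+2\|e_{k+1}\|^2\le\varepsilon+c_0^2(a_k^2+\ell^2)V_k.\tag{26}$$

Suppose a test block of level $a\ge2c_0\ell$, beginning at step $m$, fails. By (25) and (26), with $V=V_{m-1}$,

$$a^4V\le\ell^2\big(2\varepsilon+2c_0^2a^2V\big)\le2\ell^2\varepsilon+\tfrac12a^4V.$$

Hence $a^2V\le\varepsilon$.

If step $n$ lies in a block of level $A>4c_0\ell$, then an earlier block of level $A/2$ has failed, and $a_n\le2A$. In this case

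$$a_n^2V_n\le16\varepsilon,\qquad V_n\le\frac{\varepsilon}{4\ell^2}.$$

If instead the level is at most $4c_0\ell$, then $a_n\le8c_0\ell$ and (23) is available. Combining the two cases with (26), we find that $V_n\le\varepsilon/\ell^2$ implies both

$$\|e_{n+1}\|^2\le C\varepsilon\qquad\text{and}\qquad V_{n'}\le\frac\varepsilon{4\ell^2}\quad\text{for all }n'\ge n+28c_0K\ell.\tag{27}$$

By (24) and $\kappa(1)\le\varepsilon_0$, we have $V_n\le\varepsilon_0/\rho_0^2$ for $n\ge C\rho_0$. Since $\varphi$ is nondecreasing, $\rho_{j+1}\le2\rho_j$. Suppose $V_n\le\varepsilon_j/\rho_j^2$. Apply (27) twice with $\varepsilon=\varepsilon_j$, first with $\ell=\rho_j$ and then with $\ell=2\rho_j$. After at most $C\rho_j$ further steps, the residual is at most

$$\frac{\varepsilon_j}{16\rho_j^2}\le\frac{\varepsilon_{j+1}}{\rho_{j+1}^2}.$$

By induction and (27), $\|e_n\|^2\le C\varepsilon_J$ for $n\ge C\sum_{j\le J}\rho_j$.

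Finally, replace $J$ by $J+j_0$, with $j_0$ depending only on $\mu$, to remove the factor $C$ in front of $\varepsilon_J$. This multiplies the sum by at most $2^{j_0+1}$. ∎

Thus, for consistent problems, the same algorithm has all the following rates.

| Additional assumption | Conclusion |
|---|---|
| None | $x_n\to x^\star$ and $\operatorname{dist}(Lx_n,D)=o(1/n)$ |
| $\Lambda\ne\emptyset$ | $\Vert x_n-x^\star\Vert=O(1/n)$ and $\operatorname{dist}(Lx_n,D)=O(1/n^2)$ |
| Growth $c\max\{\varepsilon^\nu,\varepsilon^{1/2}\}$, with $c\ge1$ and $0<\nu<\frac12$ | $\Vert x_n-x^\star\Vert=O(n^{-1/(1-2\nu)})$ |
| Growth $\rho\sqrt\varepsilon$, with $\rho$ constant | $\Vert x_n-x^\star\Vert^2\le C\varepsilon_0e^{-n/(C\rho)}$ |

We now turn to optimality. A *span method* starts from the zero vectors. It obtains each new vector either as a linear combination of earlier ones, with arbitrary coefficients, or by applying $F$, $L$, $L^*$ or $P_D$ to an earlier one. Its *cost* is the number of applications of $L$. For $x_0=0$, iteration (8) is a span method that produces $x_n$ at cost $n$.

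**Theorem 3.3.** *In each case below there is a consistent finite-dimensional problem, with $F=I$, $x_0=0$ and $\|L\|\le1/2$, having the stated properties.*

*(a) Let $n\ge1$, and let $\psi:[1,\infty)\to(0,\infty)$ be nonincreasing with $t\psi(t)$ nondecreasing. The problem satisfies $\kappa\le\psi$, and every output $x$ of a span method of cost $n$ satisfies*

$$\|x-x^\star\|^2\ge\psi(n^2)/4800.$$

*(b) Let $\varphi$ be a growth function with $\rho\ge4$, let $\varepsilon_0>0$ and $J\ge0$, and define $\varepsilon_j,\rho_j$ as in Theorem 3.2. The problem has growth $17\varphi$ and satisfies $\|x_0-x^\star\|^2+\|Fx^\star\|^2\le\varepsilon_0$. Every output $x$ of a span method of cost $n$ satisfies*

$$\|x-x^\star\|^2\ge\varepsilon_J/16\qquad\text{whenever}\qquad n+1\le\frac18\sum_{j=0}^J\rho_j.$$

*Proof.* We begin with (b). Put $\varphi_j=\varphi(\varepsilon_j)$ and

$$m_0=\lfloor\rho_0\rfloor,\qquad m_J=\lfloor\rho_J\rfloor,\qquad m_j=\lfloor\rho_j-\rho_{j+1}/2\rfloor\quad(0<j<J).$$

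These integers are nonnegative. Their sum $m$ satisfies

$$m\ge\tfrac12\sum_{j\le J}\rho_j-(J+1)\ge\tfrac14\sum_{j\le J}\rho_j .$$

Let $\alpha\in\mathbb R^m$ consist of consecutive groups $j=0,\dots,J$, where group $j$ has $m_j$ coordinates equal to $\sqrt{\varepsilon_j/(4\rho_j)}$. The coordinates $\alpha_i$ are positive and nonincreasing. Define $S_i=\sum_{k\ge i}\alpha_k^2$, $q_i=-4S_i/\alpha_i$, and

$$(Lx)_1=\frac{x_1}4,\qquad(Lx)_i=\frac14\Big(x_i-\frac{\alpha_i}{\alpha_{i-1}}x_{i-1}\Big)\quad(i\ge2).$$

Then $L$ is invertible, $\|L\|\le1/2$, and $L^*q=-\alpha$. Only the first coordinate of $L\alpha$ is nonzero. Let

$$Z=\{(w_iq_i)_i:\ 0\le w_i\le w_1\text{ for all }i\},\qquad D=L\alpha+Z^\circ,$$

where $Z^\circ$ is the polar of the closed convex cone $Z$.

Since $q\in Z$, every $x\in\Omega$ satisfies $\langle\alpha,x-\alpha\rangle=-\langle q,Lx-L\alpha\rangle\ge0$. Hence $x^\star=\alpha$. The function $s$ is zero on $Z$ and infinite elsewhere, and $\Lambda=\{q\}$.

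*The error.* Let $\mathbb R^k$, $k\ge1$, denote the span of the first $k$ coordinate vectors. Truncation to $\mathbb R^k$ maps $Z$ into itself, so $P_Z$ preserves $\mathbb R^k$. Therefore so does $P_D$, because $P_Dv=v-P_Z(v-L\alpha)$. The maps $F$ and $L^*$ also preserve $\mathbb R^k$, while $L$ maps it into $\mathbb R^{k+1}$.

An output $x$ of cost $n$ thus lies in $\mathbb R^{n+1}$. If $n+1\le m/2$, it misses at least $m/2\ge\rho_J/4$ coordinates of $\alpha$. Each has square at least $\varepsilon_J/(4\rho_J)$. Hence

$$\|x-x^\star\|^2\ge\varepsilon_J/16\qquad\text{if }n+1\le m/2.\tag{28}$$

*The growth.* For $i$ in group $j$, we have $S_i\le\varepsilon_j/3$. It follows that $|q_i|\le6\rho_j\alpha_i$ and $q_i^2\le9\rho_j\varepsilon_j$.

For $0<j<J$, group $j$ therefore contributes to $\|q\|^2$ at most

$$9\varphi_j(\varphi_j-\varphi_{j+1})\le9(\varphi_j^2-\varphi_{j+1}^2).$$

Groups $0$ and $J$ contribute at most $9\varphi_0^2$ and $9\varphi_J^2$, respectively. Thus, for $j\ge1$, the groups with index at least $j$ contribute at most $9\varphi_j^2$ in total. We also obtain

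$$\|q\|^2\le18\varphi_0^2,\qquad\varepsilon_0/8\le S_1\le\varepsilon_0/3,\qquad R\le6\varphi_0.$$

In particular, $\|x_0-x^\star\|^2+\|Fx^\star\|^2=2S_1\le\varepsilon_0$.

Let $u=(w_iq_i)_i\in Z$ with $g=g(u)>0$. Put $v_i=1-w_i$ and $r=\alpha+L^*u$, so that $g=\|r\|^2$. With $S_{m+1}=v_{m+1}=0$, we have $\alpha_ir_i=v_iS_i-v_{i+1}S_{i+1}$. Using $2v_iv_{i+1}\le v_i^2+v_{i+1}^2$ and telescoping, we get

$$\frac12\sum_i\alpha_i^2v_i^2+\frac12S_1v_1^2\le\sum_i\alpha_ir_iv_i\le\frac14\sum_i\alpha_i^2v_i^2+g .$$

Hence $\sum_i\alpha_i^2v_i^2\le4g$ and $S_1v_1^2\le2g$.

If $g\ge\varepsilon_0$ and $\|u-q\|\le R$, then $\|u-q\|\le6\varphi(g)$. If $g<\varepsilon_0$, then $|v_1|\le4$, and the definition of $Z$ gives $|v_i|\le4$ for all $i$. Let $j\ge1$ be the least index with $\varepsilon_j\le g$. The groups with index $k<j$ have $\rho_k\le\rho(g)$. Splitting the sum at group $j$, we obtain

$$\|u-q\|^2=\sum_iq_i^2v_i^2\le36\rho(g)^2\cdot4g+16\cdot9\varphi_j^2\le288\,\varphi(g)^2 .$$

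Thus the problem has growth $17\varphi$. Together with (28), this proves (b).

For (a), use the same construction with $J=0$, $\rho\equiv4n$ and $\varepsilon_0=\psi(n^2)/300$. Testing $p=0$ and $p=q$ gives

$$\kappa(t)\le\min\{\varepsilon_0,\ 300n^2\varepsilon_0/t\}\le\psi(n^2)\min\{1,n^2/t\}\le\psi(t).$$

Since $m=4n$, inequality (28) proves (a). ∎

The constants in Theorem 3.2 depend on $\mu$, and we make no claim that this dependence is optimal.

Finally, we return to the data of [20].

**Corollary 3.4.** *Let $h$, $\mathcal B$ and $\gamma$ be as in Section 1. Fix $0<\theta\le\|\mathcal B\|^{-1}$ and $\lambda_j>0$ with $\sum_j\lambda_j\|\mathcal A_j\|^2<1$. Starting from $x_0\in\mathcal H$ and $v_{0,j}=0$, let*

$$\begin{cases}y_n=\theta\gamma h(x_n)+(I-\theta\mathcal B)x_n,\\[2pt] v_{n+1,j}=(I-P_{Q_j})\Big(v_{n,j}+\mathcal A_j\big(y_n-\sum_i\lambda_i\mathcal A_i^*v_{n,i}\big)\Big),\\[2pt] x_{n+1}=y_n-\sum_j\lambda_j\mathcal A_j^*v_{n+1,j}.\end{cases}$$

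*If $\sum_j\lambda_j\operatorname{dist}(\mathcal A_jx,Q_j)^2$ has a minimizer, then $\{x_n\}$ converges strongly to the solution of (3) with $\Omega$ replaced by the set of minimizers. Otherwise $\|x_n\|\to\infty$. In particular, $\{x_n\}$ converges strongly to the solution of (3) whenever $\Omega\ne\emptyset$.*

*If $\Omega\ne\emptyset$ and every $Q_j$ is an intersection of finitely many closed half-spaces, then (8), with $F=\theta(\mathcal B-\gamma h)$ and the adaptive rule, converges linearly.*

*Proof.* Since $\|I-\theta\mathcal B\|\le1-\theta\bar\gamma$, the operator $F=\theta(\mathcal B-\gamma h)$ satisfies our assumptions with $\mu=\theta(\bar\gamma-\gamma b)$. The displayed iteration is (8) with $\theta_n\equiv1$ and $u_n=(\sqrt{\lambda_j}\,v_{n,j})_j$. The first assertions follow from Theorem 3.1. The last follows from Lemma 2.5 and Theorem 3.2(b). ∎
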